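# The Scaling Limit of Learning Rate Schedules in Multi-version Parameter Servers

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how far a parameter server can parallelize smooth convex stochastic optimization by choosing and revising learning rates. Our servers give each stochastic gradient a nonnegative scalar weight, may revise it freely for $s$ versions, and then freeze it. With $N$ samples, each used once, and $T\ge s$ versions, the optimal error $O(1/\sqrt N)$ is attainable when $sT\ge\sqrt N$. Our main result is that no schedule improves this threshold by a power of $N$.

For every $\eta\in(0,1/2)$ and large $N$, we construct one high-dimensional problem with bounded additive noise on which, with high probability, *all* runs with $sT\le N^{1/2-\eta}$ have error at least $N^{-1/2+\Omega(\eta^2)}$. The learning rates, revisions, batch sizes and staleness pattern may be chosen with full knowledge of the objective and the samples. The bound covers every model the server can materialize, and every average of such models with bounded mean-square norm. Up to subpolynomial factors, linear speedup therefore ends at $\min\{s\sqrt N,N^{3/4}\}$ gradients per version.

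## 1. INTRODUCTION

Distributed stochastic gradient descent (SGD) has *linear speedup* when spreading $N$ samples over many workers preserves the sequential error $O(1/\sqrt N)$. On smooth convex problems, ordinary mini-batch SGD achieves this with up to $\sqrt N$ workers [2]. Momentum raises the limit to $N^{3/4}$ [3, 4]. Many parameter servers rely on a different tool: they control the weight with which each update enters the model.

**Use Case 1** (Stragglers)**.** The DynSGD server of Jiang, Cui, Zhang and Yu [1] keeps several versions of the model. When a late update arrives, it revises the weights of updates that were already applied. Old versions expire to save memory.

**Use Case 2** (Local Training)**.** Workers take several steps with a local learning rate, and the server rescales their results with a global one [1, 5].

**Use Case 3** (Tuning on the Job)**.** Learning rates and batch sizes are selected by grid search or by an adaptive rule, on the very problem being solved.

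These cases raise one question: *how much parallelism can the choice of learning rates buy?* Without noise, occasional long steps accelerate gradient descent polynomially [6], so one might hope to pass the $\sqrt N$ barrier by scheduling alone. We show that, among nonnegative scalar schedules, the exponent is determined by how long a weight remains revisable.

### Overview of Technical Contributions

**Anatomy of Existing Schedules.** We extend the abstract server of [1] to runs with $T$ versions and a *revision window* $s$. Inside the window, every read may use its own nonnegative weights, of any size.

**Attainable Rate.** Restarting an accelerated method every $s$ versions gives error $O(1/(sT)+1/\sqrt N)$. This part uses standard techniques.

**Limit of All Schedules.** Our main theorem shows that the threshold $sT=\sqrt N$ has the right exponent. Recent lower bounds for long steps build a hard function for each predetermined schedule [7, 8, 9]. Ours is fixed before the schedule is chosen. The proof shows that sufficiently large provisional weights amplify noise, and that sufficiently many long steps do so as well.

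*Summary.* With a bounded window, even a schedule tuned in hindsight scales no further than mini-batch SGD, up to subpolynomial factors. Matching momentum requires a window of $N^{1/4-o(1)}$ versions.

**Overview.** Section 2 defines the model and Section 3 places existing protocols in it. Sections 4 and 5 give the upper and lower bounds. Section 6 discusses related work and Section 7 concludes. The remaining proofs are in the appendices.

## 2. PRELIMINARIES

### 2.1 Data, Execution, & Performance Models

**Data Model.** The objective $f:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. It has a minimizer $w^*$ with $\|w^*\|\le R$, and training starts at $0$. Each independent sample yields one unbiased gradient with variance at most $\sigma^2$. A problem is *normalized* if $L=R=\sigma=1$.

**Execution Model.** A *run* has at most $N$ *nodes*, each of which uses a different sample. Node $i$ has a *version* $v(i)\in\{1,\dots,T\}$ and a *final weight* $\lambda_i\ge0$. It computes a stochastic gradient $g_i$ at its *read*

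$$w_i=-\sum_{j:\,v(j)<v(i)}\lambda_{ij}\,g_j .$$

The run has *window* $s$ if

$$\lambda_{ij}\ge0,\qquad\text{and}\qquad \lambda_{ij}=\lambda_j\ \text{ whenever }\ v(j)\le v(i)-s. \tag{1}$$

A version may contain any number of nodes. We assume $1\le s\le T\le N$, since $s=T$ already permits arbitrary nonnegative weights.

**Performance Model.** A *model* of a run is any vector that an additional node of version at most $T+1$ could read under (1). Examples are the reads themselves and the final model $-\sum_j\lambda_jg_j$. The *mass* of a model is the sum of its weights, and its *error* is $f-f(w^*)$. The output may be a model or an average of models.

### 2.2 Modeling Heterogeneous Clusters

Worker speeds and network delays affect the sizes of the versions and which recent gradients each read contains. Rule (1) leaves both arbitrary. We measure parallelism by $N/T$, the average number of gradients per version.

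## 3. ANATOMY OF EXISTING SCHEDULES

**Synchronous Systems.** Mini-batch SGD with any nonnegative learning rates and any batch sizes has $s=1$. So do methods that discard stale gradients [10], since a discarded gradient has weight zero. Training with $K$ local steps per round has $s=K$, with one version per local step. This allows any nonnegative server rates and per-worker weights. It also allows local momentum that is reset each round.

**Asynchronous Systems.** Divide time into ticks equal to the shortest gradient computation, and let $v(i)$ be the tick in which node $i$ starts. Suppose that each gradient has its final weight in all reads made more than $D$ ticks after it starts. Then $s=D+1$ is a window, whatever staleness-aware rule sets the weights.

**Stale Synchronous Systems.** The same indexing covers SspSGD, ConSGD and DynSGD as described in [1], whenever pushing, expiry and pulling together take at most $D$ ticks. Local replicas and DynSGD's revisions are particular choices of $\lambda_{ij}$.

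*Summary.* These protocols freeze each weight after a limited time. Persistent momentum keeps changing all earlier weights and corresponds to $s=T$.

## 4. AN ATTAINABLE RATE

**Algorithm.** We use accelerated stochastic approximation [4] and restart it every $s$ versions. Let $n=\lfloor T/s\rfloor$ and $B=\lfloor N/T\rfloor$, and set

$$\gamma=\min\Big\{\frac1{4L},\ \frac{R\sqrt B}{\sigma\sqrt{ns^3}}\Big\},\qquad a_t=\gamma t,\qquad A_t=a_1+\dots+a_t .$$

Each of the $n$ rounds starts with $x_0=z_0$ equal to the previous round's $z_s$, initially $0$. For $t=1,\dots,s$ it computes

$$y_t=\frac{A_{t-1}x_{t-1}+a_tz_{t-1}}{A_t},\qquad z_t=z_{t-1}-a_t\bar g_t,\qquad x_t=\frac{A_{t-1}x_{t-1}+a_tz_t}{A_t},$$

where $\bar g_t$ is the mean of $B$ stochastic gradients at $y_t$. The output $\bar w$ is the mean of $x_s$ over the rounds.

**Theoretical Analysis.** Every read is a convex combination of points $z_t$ from the current round. Hence the run has window $s$, each $z_t$ is a model, and $\bar w$ is an average of these models.

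**Theorem 1.** Every $z_t$ satisfies $\mathbb E\|z_t\|^2\le8R^2$, and

$$\mathbb E f(\bar w)-f(w^*)\le\frac{24LR^2}{sT}+\frac{6\sigma R}{\sqrt N}.$$

The proof is in Appendix A.

## 5. THE LIMIT OF ALL SCHEDULES

### 5.1 Main Result

**Theorem 2.** There is an absolute constant $c_0>0$ with the following property. Let $\eta\in(0,1/2)$, $\delta=c_0\eta^2$ and $N\ge N_0(\eta)$. There is a normalized problem of dimension $N^{O(\log\log N)}$ whose stochastic gradients are $\nabla f(w)+\xi$, with $\xi$ i.i.d. and $\|\xi\|\le1$. With probability at least $1-1/N$ over its $N$ samples, the following hold simultaneously for all runs satisfying (1) with $sT\le N^{1/2-\eta}$.

1. Every model has error at least $N^{-1/2+\delta}$.
2. Every convex combination $\sum_t\mu_tz_t$ of models with $\sum_t\mu_t\|z_t\|^2\le N^{\delta/2}$ has error at least $N^{-1/2+\delta}$.

Because the statement is simultaneous, the run may depend on $f$ and on all the samples.

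**Corollary 1.** Let $s=\lceil N^a\rceil$ and $T=\lceil N^b\rceil$, where $0\le a\le b\le1$. Consider methods obeying (1) whose output is a model, or an average of models with expected mean-square norm $O(1)$. Such a method can achieve expected error $N^{-1/2+o(1)}$ on all normalized problems if and only if $a+b\ge1/2$.

*Proof.* Sufficiency is Theorem 1. For necessity, apply Theorem 2 with $\eta<1/2-a-b$. By Markov's inequality, the norm condition holds with probability $1-o(1)$. □

A window longer than $T$ acts as a window of length $T$. The largest parallelism compatible with linear speedup is thus $\min\{s\sqrt N,N^{3/4}\}$, up to a factor $N^{o(1)}$.

### 5.2 The Hard Problem

Set $P=\lceil N^{\eta/12}\rceil$, $J=\lfloor\log_2P\rfloor$ and $\beta=2J+2$. Let $\mathcal G$ be the set of powers of two in $[N^{-10},N^{10}]$. We use the one-sided Huber function

$$h_\gamma(u)=\max_{0\le\psi\le\gamma}\big(\psi u-\beta\psi^2/2\big).$$

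Its derivative, called its *force*, lies in $[0,\gamma]$. The function is *off* when $u\le0$. It is *saturated* when $u\ge\beta\gamma$, in which case its force is $\gamma$ and $h_\gamma(u)\ge\gamma u/2$.

The objective is built from three kinds of gadget.

**Signal gadgets.** For $\gamma,\gamma'\in\mathcal G$, let $F(y)=h_\gamma(1-y)+h_{\gamma'}(y-1)$ on $\mathbb R$.

**Wall gadgets.** Let $m,\gamma,\gamma'\in\mathcal G$ with $m\ge1$. Choose vectors $\zeta_1,\dots,\zeta_m$ orthogonal to the coordinate vectors $\mathbf e_0,\mathbf e_1$, with Gram matrix $2mI-2\mathbf 1\mathbf 1^\top\succeq0$. The vectors $\nu_k=\mathbf e_0-\mathbf e_1+\zeta_k$ are then orthogonal, with squared norm $2m$. Let

$$F(y)=\max_{\pi\ge0,\ \sum_k\pi_k\le\gamma}\Big\{\sum_{k=1}^m\pi_k\big(\langle\nu_k,y\rangle-4m\gamma k\big)-2m\|\pi\|^2\Big\}+h_{\gamma'}(y_1).$$

**Tree gadgets.** The parameters are an integer $0\le q\le3\log_2N$ and numbers $X_1,D_1,\dots,D_{q+1}\in\mathcal G$. The root has coordinate $y_0$, and the other vertices are called *links*. The root has one child, of depth $1$ and *level* $X_1$. A link of depth at most $q$ and level $X$ has $J$ children, of levels $2X,4X,\dots,2^JX$. For a link $e$ with parent $p(e)$, level $X_e$ and depth $i$, put $\gamma_e=X_e/(100D_i)$. Let

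$$F(y)=\sum_e h_{\gamma_e}\big(y_{p(e)}-y_e-X_e\big).$$

All gadgets are nonnegative, convex and $1$-smooth. For walls, each of the two terms is $1/2$-smooth. For trees, the graph Laplacian has norm at most $\beta$.

**Assembly.** A gadget with *share* $p$ enters $f$ as $pF(\cdot/\sqrt p)$, on its own coordinates. We always describe it in the rescaled coordinates $y$, in which it follows the same run with objective $F$.

The objective contains each signal gadget once, with equal shares summing to $1$. It also contains $N^3$ pairs of identical *banks*. A bank contains every wall, with equal shares summing to $1/4$, and every tree, with share

$$p=\frac1{4|\mathcal G|}\prod_{i=1}^{q+1}\frac\delta8\,\min\Big\{\frac{D_i}{D_{i-1}},\frac{D_{i-1}}{D_i}\Big\}^{\delta},\qquad D_0=1. \tag{2}$$

Since $\sum_{j\in\mathbb Z}2^{-\delta|j|}\le4/\delta$, the tree shares in a bank sum to at most $1/4$. The function $f$ is convex and $1$-smooth, and its dimension is $N^{O(\log\log N)}$. Its minimum is $0$, attained at the unit vector with $y=1$ in the signal gadgets and zero elsewhere.

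**Noise.** Let $\mathbf u$ have entry $\sqrt p$ on the coordinate $y_0$ of each gadget in a bank, so that $\|\mathbf u\|^2\le1/2$. A sample picks a uniformly random pair of banks and adds $\pm(\mathbf u,-\mathbf u)$ to the gradient there, with a random sign.

With probability at least $1-1/N$, the samples pick distinct pairs. We assume this event from now on. Every node $l$ then owns a bank whose gadgets receive the rescaled noise $-\mathbf e_0$ at $l$ and no noise at any other node.

### 5.3 Theoretical Analysis

**Proposition 1.** If $sT\le N^{1/2-\eta}$, every model $z$ of mass at least $S_0=N^{1/2-2\delta}$ satisfies both $\|z\|>N^\delta$ and $f(z)>N^{-1/2+\delta}$.

*Proof of Theorem 2.* Fix a signal gadget with $1/(4S_0)<\gamma\le1/(2S_0)$. Its share $p$ is $\Omega(1/\log^2N)$. Any point with $y\le3/4$ in this gadget has error at least $p\gamma/8\ge N^{-1/2+\delta}$.

A model of mass below $S_0$ has $y\le1/2$. Together with Proposition 1, this proves part 1.

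In part 2, the models of mass at least $S_0$ have norm above $N^\delta$. They contribute at most $N^{\delta/2}/(N^\delta\sqrt p)\le1/4$ to $y$, and the other models contribute at most $1/2$. □

**Intuition.** Proposition 1 is proved in Appendices B–D. Collecting mass $\sqrt N$ when $sT\ll\sqrt N$ requires steps much longer than $s^2$. Unless noise is already amplified, the walls force most of such a step to be computed at nearly one point.

A step of length $b$ can then multiply a perturbation by about $b/d$, where $d$ is the mass applied since the perturbation entered. Every dyadic range of $d$ contributes equally, so $H$ ranges give a gain of order $H$. A fixed problem must divide its variance among these ranges, but this costs only a factor $\sqrt H$. The trees compound the remaining gain over many steps.

**Discussion of Limitations.** Theorem 2 does not cover negative weights, coordinate-wise learning rates, sample reuse or fixed dimension. It locates the threshold in $sT$, but we do not claim that the excess exponent $c_0\eta^2$ is sharp.

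## 6. RELATED WORK

The revisable server and its calculation graph come from Jiang et al. [1]. Minimax results for parallel optimization [10, 11, 12] bound classes of algorithms that include momentum, so they do not isolate the power of learning rates. Khaled et al. [5] analyze outer learning rates and outer momentum in local SGD. Morwani et al. [13] prove batch-size lower bounds for momentum methods with constant parameters on linear regression.

For noiseless gradient descent, Altschuler and Parrilo [6] obtained the silver rate $T^{-\log_2(1+\sqrt2)}$. Ma and Chen [7] separated predetermined nonnegative stepsizes from Nesterov's rate. Jung, Cho and Yun [8], Ye and Liu [9], and Jeong and Hong [14] sharpened this until it matched the silver rate. Adaptive stepsizes have since been reported to beat that rate [15], so bounds for predetermined schedules need not survive adaptivity. Our trees build on the checkpoint idea of [7] and the chain of one-sided Huber functions in [8]. Branching over levels and the shares (2) remove the dependence on the schedule. Our walls adapt Nemirovski's maximum of shifted linear functions [16].

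With noise, Grimmer and Shen [17] bound SGD by giving each noise term its own Huber coordinate. Our trees with $q=0$ use the same device. Long steps under noise are also studied in [18, 19]. The closest in motivation is [19], which considers their sample cost and the allocation of batches. To our knowledge, no earlier result identifies the threshold $sT=\sqrt N$ for revisable weights, or proves it for rates and batches chosen in hindsight.

## 7. CONCLUSION

For servers with nonnegative scalar learning rates, the worst-case limit of linear speedup is set by the revision window. A window of $s$ versions supports $\min\{s\sqrt N,N^{3/4}\}$ gradients per version, and tuning adds no power of $N$. The exact error below the threshold and the case of signed weights remain open.

## APPENDIX

## A. PROOF OF THEOREM 1

Assume $f(w^*)=0$. Write $\nabla_t=\nabla f(y_t)$ and $\varepsilon_t=\bar g_t-\nabla_t$. Since $La_t^2/A_t\le1/2$, smoothness and convexity give

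$$A_tf(x_t)\le A_tf(y_t)+a_t\langle\nabla_t,z_t-z_{t-1}\rangle+\tfrac14\|z_t-z_{t-1}\|^2,$$

$$A_tf(y_t)\le A_{t-1}f(x_{t-1})+a_t\langle\nabla_t,z_{t-1}-w^*\rangle .$$

The update rule gives

$$2a_t\langle\bar g_t,z_t-w^*\rangle=\|z_{t-1}-w^*\|^2-\|z_t-w^*\|^2-\|z_t-z_{t-1}\|^2 .$$

Also $\mathbb E\langle\varepsilon_t,z_{t-1}-w^*\rangle=0$, and $-a_t\langle\varepsilon_t,z_t-z_{t-1}\rangle\le a_t^2\|\varepsilon_t\|^2+\frac14\|z_t-z_{t-1}\|^2$. Hence $A_tf(x_t)+\frac12\|z_t-w^*\|^2$ increases in expectation by at most $a_t^2\sigma^2/B$ at step $t$.

Over all rounds, these increments total at most $n\gamma^2s^3\sigma^2/B\le R^2$. Telescoping gives $\mathbb E\|z_t-w^*\|^2\le3R^2$, so $\mathbb E\|z_t\|^2\le8R^2$. It also gives

$$\mathbb Ef(\bar w)\le\frac{3R^2}{2nA_s}\le\frac{3R^2}{n\gamma s^2}\le\frac{12LR^2}{ns^2}+\frac{3\sigma R}{\sqrt{nsB}} .$$

Finally, $ns\ge T/2$ and $B\ge N/(2T)$. □

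## B. PROOF OF PROPOSITION 1: REGULAR BLOCKS

Suppose a model $z$ has mass $S\ge S_0$, and that

$$\|z\|\le N^\delta\qquad\text{or}\qquad f(z)\le N^{-1/2+\delta}. \tag{3}$$

We derive a contradiction. Delete all nodes whose version is at least that of $z$, and declare the weights of $z$ final. This preserves (1), so we may assume that $z$ is the final model. The *mass* of a set of nodes is the sum of their final weights.

We write $A\lesssim B$ if $A\le N^{O(\delta)}B$ for $N\ge N_0(\eta)$, with an absolute constant in the exponent. This absorbs powers of $\log N$ and constants depending on $\eta$. The constant $c_0$ is small enough that $P^{1/2}$ dominates all these factors.

The *amplitude* of a gadget is $\min\{\|y\|,\sqrt{SF(y)}\}$, evaluated at $z$. Summing over all gadgets gives

$$\sum p\cdot\mathrm{amplitude}^2\le\min\{\|z\|^2,\ Sf(z)\}. \tag{4}$$

The *flow* of a force in a read is the sum of its values at earlier nodes, weighted as in that read.

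**Lemma 1.** Consider a wall in the bank of node $l$. If a read $j$ satisfies $v(j)\le v(l)+m$ and $\lambda_{jl}\ge8m^2\gamma$, then at this read $\sum_k\pi_k=\gamma$ and $F\ge\gamma\lambda_{jl}/4$.

*Proof.* Put $u_k=\langle\nu_k,y\rangle-4m\gamma k$. The maximizer is $\pi_k=(u_k-\mu)_+/(4m)$, where $\mu\ge0$, and $\mu=0$ unless $\sum_k\pi_k=\gamma$. Let $Y_k$ be the flow of $\pi_k$, and $Y'$ the flow of $h_{\gamma'}$. By orthogonality,

$$\langle\nu_k,y\rangle=\lambda_{jl}+Y'-2mY_k .$$

Up to version $v(l)$ we have $y=0$, and all forces vanish. We claim that at version $v(l)+t$, only $\pi_1,\dots,\pi_t$ can be positive. By induction, $Y_k=0$ for $k\ge t$. For such $k$, $\pi_{k+1}>0$ would imply $\pi_k=\pi_{k+1}+\gamma>\gamma$, which is impossible.

Thus $Y_m=0$ at read $j$, and $u_m\ge\lambda_{jl}/2\ge4m\gamma$. This forces $\sum_k\pi_k=\gamma$. Testing $\pi_m=\gamma$ gives the bound on $F$. □

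**Lemma 2.** We have $S\le N^2$ and $\sqrt N\lesssim S\lesssim\sqrt N$. The right side of (4) is $\lesssim1$.

*Proof.* If $S>N^2$, some $\lambda_l$ exceeds $N$. Apply Lemma 1 to $z$, with $T\le m<2T$ and $\gamma\in(N/(16m^2),N/(8m^2)]$. It gives $f(z)\gtrsim N$. But (3) and smoothness give $f(z)\le2N^{2\delta}$. Hence $S\le N^2$.

The nodes with $\lambda_l\ge S/(2N)$ have mass at least $S/2$. For each of them, take the tree in its bank with $q=0$, $X_1\in(\lambda_l/8,\lambda_l/4]$ and $D_1\in[S,2S)$. Its share is $\gtrsim1$. Its only link has flow at most $X_1/100$ in $z$, so the link's argument is at least $X_1$. The amplitude is therefore $\Omega(\lambda_l)$.

By Cauchy–Schwarz, the left side of (4) is $\gtrsim S^2/N$. Either case of (3) now gives $S\lesssim\sqrt N$. The other claims follow from (3) and $S\ge S_0$. □

If we select at most one gadget in the bank of each node, Cauchy–Schwarz and (4) give

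$$\sum_l\sqrt{p_l}\cdot\mathrm{amplitude}_l\lesssim S. \tag{5}$$

**Blocks.** Cut the versions into consecutive groups of $s$. Some residue class of groups modulo $P$ has mass at most $S/P$. Call its groups *separators*, and call the maximal stretches of other versions *main blocks*.

Number all blocks, of both kinds, by $1,\dots,n$ in order. Then $n\le2T/(Ps)+3$, and two consecutive blocks span at most $Ps$ versions. Let $b_k$ be the mass of block $k$, and let $C_k=b_1+\dots+b_k$, with $C_k=0$ for $k\le0$. We identify block $k$ with the interval $(C_{k-1},C_k]$.

A node in block $k$ reads blocks $1,\dots,k-2$ with their final weights. Its *lead* is the total weight that it gives to blocks $k-1$ and $k$. A node is *stray* if its lead exceeds $\Lambda=P^8s^2$.

**Lemma 3.** The stray nodes have mass $\lesssim S/P^6$.

*Proof.* Take $m\in[Ps,2Ps)$. For a power of two $t\in[\Lambda/(4N),\Lambda]$, let $M_l(t)$ be the mass of the nodes $j$ with $v(l)<v(j)\le v(l)+m$ and $\lambda_{jl}\ge t$. Put $\gamma=t/(8m^2)$ and $X=\gamma M_l(t)$.

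If $X\ge1/N$, choose $\gamma'\in(X/(4S),X/(2S)]$. By Lemma 1, this wall has $y_1\ge X-\gamma'S\ge X/2$ at $z$, so its amplitude is $\Omega(X)$. The values $X<1/N$ total at most $1$. Hence (5) gives $\sum_l tM_l(t)\lesssim m^2S$.

A stray node $j$ has $\sum_l\min\{\lambda_{jl},\Lambda\}\ge\Lambda$, where $l$ ranges over its own and the preceding block. For every $a\ge0$,

$$\min\{a,\Lambda\}\le\frac{\Lambda}{2N}+2\sum_t t\,\mathbf 1[a\ge t].$$

So the stray mass is at most $(4/\Lambda)\sum_{t,l}tM_l(t)\lesssim m^2S/\Lambda\lesssim S/P^6$. □

**Lemma 4.** If at most half the mass of block $k$ is stray, then $b_k\lesssim C_{k-2}+\Lambda$.

*Proof.* Choose $\gamma$ with $1/4<\gamma(C_{k-2}+\Lambda)\le1/2$, and put $X=\gamma b_k/2$. We may assume $X\ge4$. Consider the signal gadget with this $\gamma$ and with $\gamma'\in(X/(8S),X/(4S)]$.

The non-stray nodes of block $k$ read $y\le1/2$, so they saturate $h_\gamma$. At $z$ we get $y-1\ge X-\gamma'S-1\ge X/2$. The amplitude is $\Omega(X)$, and (4) gives $X\lesssim1$. □

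The *approach* to a main block $k$ is the interval $[C_{k-2}-b_k/2,\ C_{k-2}]$. If the approaches to main blocks $k<k'$ meet, then $b_{k'}\ge2b_k$. Hence each point lies in the approaches to $O(\log N)$ main blocks of mass at least $1$.

A main block $k$ is *regular* if:

- (R1) $b_k\ge P^3\Lambda$;
- (R2) blocks $k-1$ and $k$, together with the blocks contained in its approach, have stray mass at most $b_k/P^5$;
- (R3) $C_{k-2}\ge S/P$.

**Lemma 5.** The mass outside regular blocks is $\lesssim S/P$. There is $\rho=N^{-O(\delta)}\le1$ such that every regular block satisfies $\rho b_k\le C_{k-2}$.

*Proof.* Separators have mass at most $S/P$. Blocks failing (R1) have mass at most $nP^{11}s^2\le5P^{11}sT\lesssim S/P$. By Lemma 3 and the overlap bound, blocks satisfying (R1) but not (R2) have mass $\lesssim P^5\cdot S/P^6$.

Let $k$ be the last block that fails only (R3). All such blocks together have mass at most $C_{k-2}+b_k\lesssim S/P$, by Lemma 4 and $\Lambda\le S/P^3$. The second claim also follows from Lemma 4, since regular blocks have $\Lambda\le C_{k-2}$. □

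## C. PROOF OF PROPOSITION 1: AMPLIFICATION ALONG CHAINS

Let $\kappa=10^{-4}\sqrt\delta$. A *chain* consists of regular blocks $k_0<\dots<k_q$, with $q\ge0$, and numbers $d_1,\dots,d_q$ such that

$$\max\{C_{k_i-2}-C_{k_{i-1}},\ b_{k_i}/P\}\le d_i\le\kappa b_{k_i}/2,\qquad \Delta:=\prod_{i=1}^q\max\Big\{1,\frac{b_{k_{i-1}}}{d_i}\Big\}\le P^2 .$$

Its *gain* is $G=\prod_{i=1}^q(\kappa b_{k_i}/d_i)$.

**Lemma 6.** For each regular block $k$, choose a chain that starts at $k$, and let $G_k$ be its gain. Then $\sum_kb_kG_k\lesssim S$.

*Proof.* Fix one chain. We find nodes $l$ that carry half the mass of block $k_0$, each with a tree satisfying $\sqrt p\cdot\mathrm{amplitude}\gtrsim\lambda_lG$. The lemma then follows from (5).

*Step 1: the node and its tree.* For $l$ in block $k_0$, let $M_l$ be the mass of the non-stray nodes $j$ in that block with $\lambda_{jl}>\lambda_l/16$. Then $\sum_l\lambda_lM_l\le16\Lambda b_{k_0}$. So the nodes with $M_l\le64\Lambda$ and $\lambda_l\ge b_{k_0}/(4N)$ carry at least half the mass. Fix such a node $l$.

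Call a node *exceptional* if it is stray or is counted in $M_l$, and *ordinary* otherwise. We treat $z$ as an ordinary read with lead zero in block $k_{q+1}:=n+2$.

Since $d_i\le b_{k_i}/2$, we have

$$b_{k_h}\le2^{h-i}\Delta\,b_{k_i}\qquad(0\le h\le i\le q). \tag{6}$$

In particular $q\le3\log_2N$. In the bank of $l$, choose the tree with

$$X_1\in(\lambda_l/8,\lambda_l/4],\qquad D_i\in[d_i,2d_i)\ \ (i\le q),\qquad D_{q+1}\in[S,2S).$$

The sequence $D_i$ can decrease only at indices $2\le i\le q$, and there by a factor of at most $b_{k_{i-1}}/d_i$. Hence $\sum_i|\log(D_i/D_{i-1})|\le\log(2S\Delta^2)$, and (2) gives

$$p\gtrsim(\delta/8)^q. \tag{7}$$

*Step 2: exceptional nodes have little effect.* Let $E_i$ be the exceptional mass in blocks $k_0,\dots,k_i$. For $h\le q$, the blocks $k_{h-1}+1,\dots,k_h-2$ lie in the approach to $k_h$. So for $1\le i\le q$, (R1), (R2) and (6) give

$$E_i+\Lambda\le2\Delta b_{k_i}/P^5+65\Lambda\le67d_i/P^2 .$$

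Using Lemma 3 for $i=q+1$, we obtain

$$E_i+\Lambda\le D_i/P\qquad(1\le i\le q+1). \tag{8}$$

All links are off before block $k_0$. Thus (8) has the following consequence.

(∗) Let $j$ be an ordinary read in a block at most $k_i$, and let $e$ be a link of depth at least $i$. If $e$ is off at all ordinary nodes of earlier versions, its flow in $j$ is at most $X_e/(100P)$.

The levels of the children of a link $e$ sum to at most $2PX_e$. If (∗) applies to them, their total flow is at most $X_e/50$.

Write $Y_e$ for the flow of link $e$, and let the flow of the root be the weight given to $l$. Each coordinate equals the flow of its vertex minus the flows of that vertex's children. The argument $u_e=y_{p(e)}-y_e-X_e$ therefore satisfies

$$Y_{p(e)}-2\sum_{p(e')=p(e)}Y_{e'}-X_e\ \le\ u_e\ \le\ Y_{p(e)}+\sum_{p(c)=e}Y_c-X_e. \tag{9}$$

*Step 3: a path through the tree.* Let $e_0$ be the root. For $i=1,\dots,q+1$ we choose a child $e_i$ of $e_{i-1}$, of level $X_i$, with two properties:

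- $(\mathrm a_i)$ All proper descendants of $e_i$ are off at ordinary reads in blocks at most $k_i$.
- $(\mathrm b_i)$ At ordinary reads in block $k_i$ we have $u_{e_i}\ge X_i$. Since $D_i\ge\beta$, the link $e_i$ is saturated there.

Property $(\mathrm a_0)$ follows by induction on the version, using (∗) and the upper bound in (9). Indeed, the root's flow is at most $\lambda_l/16<X_1/2$. So the parent of each link $e$ has flow below $X_e/2$, and its children have total flow at most $X_e/50$.

Now suppose $e_{i-1}$ has been chosen, and let $\mathcal L$ be its set of children. For the rest of this step we consider only ordinary reads in blocks at most $k_i$.

By $(\mathrm a_{i-1})$, the flow of $e\in\mathcal L$ comes from exceptional nodes, from blocks $k_{i-1}+1,\dots,k_i-2$, and from the lead. Thus

$$Y_e\le\gamma_e(E_i+D_i+\Lambda)\le X_e/50. \tag{10}$$

The same induction on the version shows that all proper descendants of links in $\mathcal L$ are off. This proves $(\mathrm a_i)$ for any choice of $e_i$.

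Let $Z$ be the flow of $e_{i-1}$ under the final weights of blocks $1,\dots,k_i-2$. Choose $e_i\in\mathcal L$ of largest level subject to $4X_i\le Z$.

For $i=1$ we have $Z=\lambda_l$, and the only child qualifies. For $i\ge2$, property $(\mathrm b_{i-1})$ and (R2) give

$$Z\ge\frac{X_{i-1}b_{k_{i-1}}}{200D_{i-1}}\ge8X_{i-1},$$

so some child qualifies. Since $2^J>P/2\ge b_{k_{i-1}}/(2d_{i-1})$, we get

$$X_i\ge\min\{Z/8,\ 2^JX_{i-1}\}\ge\frac{b_{k_{i-1}}}{3200\,d_{i-1}}\,X_{i-1}. \tag{11}$$

It remains to bound the total flow of $\mathcal L$. By (10), its links of level at most $8X_i$ contribute at most $16X_i/50$.

Suppose $\mathcal L$ has a link of level $X'\ge16X_i$. Then $i\ge2$ and $Z<8X_i$, so $Y_{e_{i-1}}\le Z+\gamma_{e_{i-1}}\Lambda\le9X_i$. By (9), the argument of that link is at most $9X_i+X'/50-X'<0$. All such links are therefore off at the reads under consideration. By (∗), their total flow is at most $X_{i-1}/50\le X_i/50$.

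In block $k_i$ we have $Y_{e_{i-1}}\ge Z\ge4X_i$. The lower bound in (9) gives $u_{e_i}\ge4X_i-\frac{34}{50}X_i-X_i\ge X_i$. This proves $(\mathrm b_i)$.

*Step 4: the amplitude.* By $(\mathrm b_{q+1})$, at $z$ we have $\|y\|\ge X_{q+1}$ and $F(y)\ge X_{q+1}^2/(400S)$. Now (7) and (11) give

$$\sqrt p\cdot\mathrm{amplitude}\gtrsim\lambda_l\prod_{i=1}^q\frac{\sqrt{\delta/8}\;b_{k_i}}{3200\,d_i}\ge\lambda_lG.\qquad\square$$

## D. PROOF OF PROPOSITION 1: LARGE GAINS ARE UNAVOIDABLE

We show that Lemmas 5 and 6 are incompatible. Put $\alpha=\kappa/128$ and $\theta=1-\alpha$.

For a regular block $k$, let $Q_k\ge1$ be the maximum of $G/\sqrt\Delta$ over the chains starting at $k$. The maximum exists by compactness. Fix a chain that attains it. Define

$$r_k=\min\{1,\rho C_{k-2}/b_k\},\qquad \ell_k=\kappa r_kb_k/2,\qquad I_k=[C_{k-2}-\ell_k,\ C_{k-2}].$$

Lemma 5 gives $r_k\ge\rho^2$. The interval $I_k$ lies in $(0,S]$ and in the approach to $k$. Our potential is

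$$\Phi=\sum_{k\text{ regular}}\phi_k,\qquad \phi_k=b_kr_k^\alpha Q_k^\theta .$$

Lemma 5 also gives $\Phi\gtrsim S$.

A point $x\in(0,S]$ is *usable* if it lies in a regular block $h$ and $C_h-x\ge b_h/P$. The unusable points have measure $\lesssim S/P$. A regular block $k$ is *good* if its chosen chain has $\Delta\le P$ and at most a fraction $P^{-1/2}$ of $I_k$ is unusable.

**Lemma 7.** The regular blocks that are not good contribute $\lesssim SP^{-\alpha/2}$ to $\Phi$.

*Proof.* For any set $\mathcal B$ of regular blocks, Hölder's inequality gives

$$\sum_{k\in\mathcal B}\phi_k\le\Big(\sum_{k\in\mathcal B}b_kQ_k\Big)^\theta\Big(\sum_{k\in\mathcal B}b_k\Big)^\alpha .$$

By Lemma 6, the first sum on the right is $\lesssim S$. The second is at most $S$.

For the blocks with $\Delta>P$, the first sum improves to $\lesssim S/\sqrt P$, and $\theta\ge\alpha$.

For the blocks with too many unusable points, the overlap bound for approaches gives $\sum\ell_k\lesssim\sqrt P\cdot S/P$. Since $b_k\lesssim\ell_k$, the second sum improves to $\lesssim S/\sqrt P$. □

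**Lemma 8.** The good blocks contribute at most $\Phi/2$.

*Proof.* For a good block $k$, let $U_k$ be the set of usable $x\in I_k$ with $C_{k-2}-x\ge b_k/P$. Define

$$V_k(x)=\frac{\kappa b_kQ_k}{C_{k-2}-x}\quad\text{for }x\in U_k,\qquad V_k(x)=0\quad\text{otherwise}.$$

Let $V=\max_kV_k$.

*Each good block has a large integral.* The set $U_k$ omits a fraction at most $P^{-1/2}+2/(\kappa\rho^2P)\le2P^{-1/2}$ of $I_k$. The integral is smallest when the omitted part is at the right end. For large $N$ this gives

$$\int V_k^\theta\ge(\kappa b_kQ_k)^\theta\,\frac{\ell_k^\alpha}{\alpha}\Big(1-(2P^{-1/2})^\alpha\Big)\ge\frac{\kappa}{4\alpha}\phi_k=32\phi_k. \tag{12}$$

*Overlaps cost a constant.* Let $x\in U_k\cap U_{k'}$ with $k<k'$. Prepend $k$ to the chain of $k'$, with $d_1=C_{k'-2}-x$. Since $d_1\ge b_k$, the result is a chain with the same $\Delta$. Therefore $Q_k\ge V_{k'}(x)$.

On the other hand, $V_k(x)\ge2Q_k$. The nonzero values $V_k(x)$ thus decrease geometrically in $k$. Since $\theta\ge1/2$,

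$$\sum_kV_k^\theta\le4V^\theta. \tag{13}$$

*The maximum is bounded by the potential.* Let $x\in U_k$ lie in the regular block $h$, and put $t=C_h-x$. Prepend $h$ to the chain of $k$, with $d_1=C_{k-2}-x\ge t$. This multiplies $\Delta$ by at most $b_h/t\le P$, so the result is a chain. Hence

$$V_k(x)\le Q_h\sqrt{b_h/t}.$$

Next, $t\le d_1\le\rho C_{k-2}/2\le\rho x\le\rho C_h$. Block $h-1$ is a separator, so (R3) gives $C_h\le2C_{h-2}+b_h$. As also $t\le b_h$, we get $t/b_h\le2r_h+\rho\le3\sqrt{r_h}$. Therefore

$$\int_{\text{block }h}V^\theta\le Q_h^\theta\int_0^{3\sqrt{r_h}\,b_h}\sqrt{b_h/t}\;dt\le4b_hr_h^{1/4}Q_h^\theta\le4\phi_h. \tag{14}$$

The function $V$ vanishes outside regular blocks. Combining (12)–(14) gives $32\sum_{k\text{ good}}\phi_k\le16\Phi$. □

We can now finish the proof of Proposition 1. Lemmas 7 and 8 give $S\lesssim\Phi\lesssim SP^{-\alpha/2}$. Since $P\ge N^{\eta/12}$, this means $\eta\alpha/24\le C\delta$ for an absolute constant $C$.

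However, $\eta\alpha=\sqrt{c_0}\,\eta^2/(128\cdot10^4)$, while $\delta=c_0\eta^2$. The inequality is false when $c_0$ is a sufficiently small absolute constant. So (3) cannot hold, which proves Proposition 1 and Theorem 2. □
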